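\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the number of ZGV points on a single eigencurve\\ of a Hermitian matrix pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A biregular pencil $A+\lambda B-\mu I$ with Hermitian $n\times n$ matrices $A$ and $B$ has at most $n(n-1)$ zero-group-velocity (ZGV) points, which are the critical points of its simple eigenvalues $\mu(\lambda)$. We ask how many of them can lie on one real eigencurve. We prove that the second eigencurve has at most $2n-1$ ZGV points, and that this bound is attained for every $n\ge4$. If $B$ is nonsingular and has exactly one negative eigenvalue, then no eigencurve has more than $2n$ ZGV points. Both bounds come from families of eigenvectors that form pairwise obtuse angles.

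No linear bound holds for all eigencurves. For $2\le k\le n/2$ we construct real symmetric pencils with at least $(k-1)(2n-3k+2)+3$ ZGV points on the $k$-th eigencurve. The maximum is therefore of order $n^2$ when $k$ and $n-k$ are both of order $n$, and one eigencurve can carry more than $n(n-1)/3$ ZGV points. For $3\le k=o(n)$ the order of the maximum remains open. The construction also yields Hermitian quadratic eigenvalue problems with at least $n^2-n+1$ ZGV points on the lowest dispersion curve.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be Hermitian $n\times n$ matrices, $n\ge2$. For each $\lambda\in\RR$ the problem
\begin{equation}\label{eq:pencil}
W(\lambda,\mu)x:=(A+\lambda B-\mu I)x=0
\end{equation}
has real eigenvalues $\mu_1(\lambda)\le\cdots\le\mu_n(\lambda)$. We call the graph of $\mu_k$ the \emph{$k$-th eigencurve}. Every Hermitian pencil $A+\lambda B+\mu C$ with a definite $C$ takes the form \eqref{eq:pencil} after a congruence and, if necessary, a change of the sign of $\mu$. Critical points of eigencurves appear in eigenvalue optimization \cite{SuLuBai} and in the study of guided waves. Plestenjak \cite{Plestenjak} developed their theory and gave methods that compute all of them. We use his terminology.

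\begin{definition}
The pencil \eqref{eq:pencil} is \emph{biregular} if no number $\mu_0$ is an eigenvalue of $A+\lambda B$ for all $\lambda$. For $\lambda_0\in\RR$, the point $(\lambda_0,\mu_k(\lambda_0))$ is a \emph{ZGV point on the $k$-th eigencurve} if $\mu_k(\lambda_0)$ is a simple eigenvalue and $\mu_k'(\lambda_0)=0$.
\end{definition}

A pencil with a nonsingular $B$ is biregular. A biregular pencil has at most $n(n-1)$ ZGV points, complex ones included \cite{MuhicPlestenjak,Plestenjak}. This count does not tell us how the points are divided among the eigencurves, although in applications one often follows a single curve. This leads to the following quantity.

\begin{definition}
We denote by $Z(n,k)$ the largest number of ZGV points on the $k$-th eigencurve of a biregular $n\times n$ pencil \eqref{eq:pencil}.
\end{definition}

Changing the signs of $A$ and $B$ shows that $Z(n,k)=Z(n,n+1-k)$. Since $\mu_1$ is concave, $Z(n,1)\le1$. We are not aware of earlier work on $Z(n,k)$ for $1<k<n$, and the closest results that we know are the following.

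Su, Lu and Bai \cite{SuLuBai} showed that the local extrema of all $\mu_k$ are 2D-eigenvalues, and they determined when there are finitely many 2D-eigenvalues. For Sturm--Liouville problems, Binding and Volkmer \cite{BindingVolkmer} bounded the number of points in which a line meets the first $k$ eigencurves. Such a bound does not limit the number of extrema, because these may lie at different heights. If $A$ and $B$ commute, then the eigencurves are the levels of an arrangement of lines, and $\mu_k$ has at most $k-1$ strict local minima for any $n$; see Clarkson \cite{Clarkson}. Finally, the eigencurves form a hyperbolic plane curve. Arroyo, Brugall\'e and L\'opez de Medrano \cite{Arroyo} studied how the inflection points of such a curve are distributed, and showed that quadratically many can lie on one oval. Inflection points, however, do not force horizontal tangents.

Our main results are
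\begin{align*}
Z(n,2)&=2n-1 &&\text{for } n\ge4,\\
Z(n,k)&\ge(k-1)(2n-3k+2)+3 &&\text{for } 2\le k\le n/2.
\end{align*}
Thus the maximum is bounded for the first eigencurve, linear in $n$ for the second, and quadratic in the middle of the spectrum. We also show that every eigencurve has at most $2n$ ZGV points if $B$ is nonsingular with exactly one negative eigenvalue. For $3\le k=o(n)$ and a general $B$ we do not have an upper bound that matches the construction.

Section~\ref{sec:prop} collects basic properties of eigencurves, and Section~\ref{sec:aux} states the known tools that we need. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:appl} contains examples and applications.

\section{Basic properties}\label{sec:prop}

The eigencurves depend only on the polynomial $\det W(\lambda,\mu)$. By Theorem~\ref{thm:HV} below we may therefore assume that \emph{$A$ and $B$ are real symmetric}, and from now on all vectors are real. We also assume that the pencil is biregular. Each $\mu_k$ is then a continuous semialgebraic function that is not constant on any interval. Hence it has finitely many local extrema, all of them strict, and it is strictly monotone between them. A local extremum may be a corner at which two eigencurves meet.

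For points $(\lambda_i,h_i)$ and $(\lambda_j,h_j)$ with $\lambda_i\ne\lambda_j$, let $\ell_{ij}$ be the affine function whose graph passes through both, and let $s_{ij}=(h_j-h_i)/(\lambda_j-\lambda_i)$ be its slope.

\begin{lemma}\label{lem:chord}
If $W(\lambda_i,h_i)x_i=0$, $W(\lambda_j,h_j)x_j=0$, and $\lambda_i\ne\lambda_j$, then
\[
x_i^TBx_j=s_{ij}\,x_i^Tx_j
\qquad\text{and}\qquad
x_i^TW(\lambda,\mu)x_j=\big(\ell_{ij}(\lambda)-\mu\big)\,x_i^Tx_j
\]
for all $\lambda$ and $\mu$.
\end{lemma}

\begin{proof}
The affine functions $x_i^T(A+\lambda B)x_j$ and $\ell_{ij}(\lambda)\,x_i^Tx_j$ agree at $\lambda_i$ and at $\lambda_j$, so they are equal.
\end{proof}

We will also use that $W(\lambda_j,h_j)x_j=0$ implies
\begin{equation}\label{eq:shift}
W(\lambda,\mu)x_j=(\lambda-\lambda_j)Bx_j-(\mu-h_j)x_j.
\end{equation}
The next lemma is first-order perturbation theory; see \cite[Thms.~4.4 and 5.1]{SuLuBai}.

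\begin{lemma}\label{lem:slope}
Let $\lambda_0\in\RR$ and let $\mathcal E$ be the kernel of $W(\lambda_0,\mu_k(\lambda_0))$.
\begin{enumerate}
\item[a)] Each one-sided derivative of $\mu_k$ at $\lambda_0$ equals $x^TBx$ for some unit vector $x\in\mathcal E$.
\item[b)] If $\mu_k$ has a local extremum at $\lambda_0$, then $x^TBx=0$ for some unit vector $x\in\mathcal E$.
\end{enumerate}
\end{lemma}

\begin{proof}
The one-sided derivatives are eigenvalues of the compression of $B$ to $\mathcal E$, which gives a). At a local extremum one of them is nonpositive and the other is nonnegative. The compression is then not definite, which gives b).
\end{proof}

The following is a simple matrix case of the intersection counts in \cite{BindingVolkmer}.

\begin{lemma}\label{lem:level}
Let $\lambda_1<\lambda_2$, and let nonzero vectors $x_1,x_2$ satisfy $W(\lambda_i,h)x_i=0$ and $x_i^TBx_i\le0$ for $i=1,2$. Then $x_1$ and $x_2$ span a two-dimensional subspace on which $B$ is negative semidefinite, and $\mu_2(\lambda)\le h$ for all $\lambda\ge\lambda_2$.
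\end{lemma}

\begin{proof}
If $x_1$ and $x_2$ were collinear, we would get $Bx_1=0$ and $Ax_1=hx_1$, contrary to biregularity. Lemma~\ref{lem:chord} gives $x_1^TBx_2=0$ and $x_1^TW(\lambda,h)x_2=0$. For $\lambda\ge\lambda_2$ we have $x_i^TW(\lambda,h)x_i=(\lambda-\lambda_i)x_i^TBx_i\le0$. So both $B$ and $W(\lambda,h)$ are negative semidefinite on the span, and the Courant--Fischer theorem yields $\mu_2(\lambda)\le h$.
\end{proof}

A ZGV point need not be a local extremum. For upper bounds it is nevertheless enough to count extrema.

\begin{lemma}\label{lem:shear}
Suppose that the $k$-th eigencurve has $N$ ZGV points. Then there are $\eta\in\RR$ with $|\eta|$ arbitrarily small such that $A+\lambda(B+\eta I)-\mu I$ is biregular and its $k$-th eigencurve has at least $N$ local extrema.
\end{lemma}

\begin{proof}
The new eigencurve is the graph of $\mu_k(\lambda)+\eta\lambda$. The new pencil is biregular unless $\det W$ has a factor $\mu+\eta\lambda-\mu_0$, which happens for only finitely many $\eta$.

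Choose disjoint compact intervals around the ZGV points, on each of which $\mu_k$ is analytic and $\mu_k'$ has just one zero. Let $N_0$, $N_+$, $N_-$ be the numbers of intervals on which $\mu_k'$ changes sign, is nonnegative, and is nonpositive, respectively. If $N_+\ge N_-$, take a small $\eta<0$. Then $\mu_k'+\eta$ changes sign at least $N_0+2N_+\ge N$ times. If $N_->N_+$, take a small $\eta>0$ instead.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

For $d=1$ the following theorem is the Lax conjecture, which follows from the work of Helton and Vinnikov \cite{HeltonVinnikov,LPR}. The general case is due to Hanselka \cite{Hanselka}.

\begin{theorem}\label{thm:HV}
Let $p(\lambda,\mu)=\mu^n+\sum_{t=1}^np_t(\lambda)\mu^{n-t}$, where $p_t$ is a real polynomial of degree at most $dt$. If $p(\lambda,\cdot)$ has only real roots for every $\lambda\in\RR$, then $p(\lambda,\mu)=\det(\mu I-K(\lambda))$ for a real symmetric $n\times n$ matrix polynomial $K$ of degree at most $d$.
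\end{theorem}

The bound on the degree of $K$ is automatic, because $\|K(\lambda)\|_2$ is the largest modulus of a root and hence is $O(|\lambda|^d)$. We also need three classical facts; see \cite[Ch.~5]{ONeill}, \cite[Sec.~10.1]{Humphreys}, and \cite[Ch.~6]{BermanPlemmons}, respectively.

\begin{lemma}\label{lem:classical}
\begin{enumerate}
\item[a)] Let $H$ be a real symmetric, possibly singular, matrix with exactly one negative eigenvalue. Then $\{x: x^THx<0\}$ is the union of two disjoint open convex cones $\mathcal K$ and $-\mathcal K$, and
\[
u^THv\le-\sqrt{(u^THu)(v^THv)}<0\qquad\text{for all }u,v\in\mathcal K.
\]
\item[b)] If $x_i^Tx_j\le0$ for $i\ne j$, and no nontrivial combination of $x_1,\ldots,x_m$ with nonnegative coefficients is zero, then $x_1,\ldots,x_m$ are linearly independent.
\item[c)] A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.
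\end{enumerate}
\end{lemma}

\section{Linear upper bounds}\label{sec:upper}

Eigenvectors that belong to different values of $\lambda$ are in general not orthogonal. However, Lemma~\ref{lem:chord} relates their inner products to the forms $B$ and $W(\lambda,\mu)$. When one of these forms has a single negative eigenvalue, Lemma~\ref{lem:classical}a) determines the signs of all the inner products. We begin with the simpler of the two cases.

\subsection{Matrix $B$ with one negative eigenvalue}

\begin{theorem}\label{thm:one}
If $B$ is nonsingular and has exactly one negative eigenvalue, then every eigencurve of \eqref{eq:pencil} has at most $2n$ ZGV points.
\end{theorem}

\begin{proof}
Let $I_1,\ldots,I_m$ be the maximal open intervals on which $\mu_k$ decreases, listed from left to right. Every local extremum is an endpoint of one of them. A small shift of $B$ preserves its inertia, so by Lemma~\ref{lem:shear} it suffices to prove that $m\le n$.

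The open intervals $J_i=\mu_k(I_i)$ are pairwise disjoint. Otherwise Lemmas~\ref{lem:slope}a) and \ref{lem:level} would give a two-dimensional subspace on which $B$ is negative semidefinite, whereas $B$ has $n-1$ positive eigenvalues. Since $\mu_k$ increases between $I_i$ and $I_{i+1}$, we have $\inf J_i<\sup J_{i+1}$. Therefore $J_i$ lies below $J_{i+1}$.

Pick $\lambda_i\in I_i$ with $\mu_k'(\lambda_i)<0$ and put $h_i=\mu_k(\lambda_i)$. Then all slopes $s_{ij}$ are positive. By Lemma~\ref{lem:slope}a) there are corresponding eigenvectors with $x_i^TBx_i<0$. We choose their signs so that they lie in the cone $\mathcal K$ of Lemma~\ref{lem:classical}a) for $H=B$. Then
\[
x_i^Tx_j=\frac{x_i^TBx_j}{s_{ij}}<0\qquad\text{for }i\ne j.
\]
A nontrivial nonnegative combination of the $x_i$ lies in $\mathcal K$ and so is nonzero. By Lemma~\ref{lem:classical}b) the vectors are linearly independent, and $m\le n$.
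\end{proof}

Replacing $\lambda$ by $-\lambda$ gives the same bound for a nonsingular $B$ with exactly one positive eigenvalue.

\subsection{The second eigencurve}

Now let $B$ be arbitrary. Its role is taken over by $W(\lambda_*,h_*)$ for a point $(\lambda_*,h_*)$ on the second eigencurve, since this matrix has at most one negative eigenvalue.

In this subsection $Q_i=(\lambda_i,h_i)$ denote distinct local minima of $\mu_2$. For each of them we use Lemma~\ref{lem:slope}b) to choose a unit eigenvector $x_i$ with $x_i^TBx_i=0$. By \eqref{eq:shift},
\begin{equation}\label{eq:diag}
x_i^TW(\lambda,\mu)x_i=h_i-\mu\qquad\text{for all }\lambda,\mu.
\end{equation}
We first describe the relative position of the minima.

\begin{lemma}\label{lem:position}
\begin{enumerate}
\item[a)] The heights $h_i$ are pairwise distinct.
\item[b)] If $h_i<h_j<h_l$, then $\lambda_i$ does not lie between $\lambda_j$ and $\lambda_l$.
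\item[c)] If $h_i<h_j<\mu_2(\lambda_*)$ and $\lambda_j$ lies between $\lambda_i$ and $\lambda_*$, then $\ell_{ij}(\lambda_*)>\mu_2(\lambda_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i\ne j$. If $x_i=\pm x_j$, then Lemma~\ref{lem:chord} gives $s_{ij}=0$, so $h_i=h_j$, and this contradicts Lemma~\ref{lem:level}. Hence $|x_i^Tx_j|<1$.

Suppose that $h_i\le h_j<h_*:=\mu_2(\lambda_*)$. By \eqref{eq:diag}, the form $W(\lambda_*,h_*)$ is negative on $x_i$ and on $x_j$, so it has exactly one negative eigenvalue. Lemmas~\ref{lem:chord} and \ref{lem:classical}a) give
\[
|\ell_{ij}(\lambda_*)-h_*|\,|x_i^Tx_j|\ge\sqrt{(h_*-h_i)(h_*-h_j)}\ge h_*-h_j,
\]
and therefore
\begin{equation}\label{eq:gap}
|\ell_{ij}(\lambda_*)-h_*|>h_*-h_j.
\end{equation}
If $h_i=h_j$, then $\ell_{ij}\equiv h_j$, and \eqref{eq:gap} fails for $\lambda_*\ne\lambda_j$ close to $\lambda_j$. This proves a). In the situation of c) we have $\ell_{ij}(\lambda_*)>h_j$, so \eqref{eq:gap} forces $\ell_{ij}(\lambda_*)>h_*$.

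Suppose that b) fails. After replacing $(\lambda,B)$ by $(-\lambda,-B)$ if necessary, $\lambda_j<\lambda_i<\lambda_l$. We have $\mu_2>h_j$ immediately to the right of $\lambda_j$, and $\mu_2(\lambda_i)<h_j$. Let $\lambda_0$ be the first point of $(\lambda_j,\lambda_i)$ with $\mu_2(\lambda_0)=h_j$. The left derivative there is nonpositive, so there is an eigenvector $x_0$ with $x_0^TBx_0\le0$. Lemma~\ref{lem:level}, applied to $x_j$ and $x_0$, gives $h_l=\mu_2(\lambda_l)\le h_j$, a contradiction.
\end{proof}

We will see that the vectors $x_i$, with suitable signs, are again pairwise obtuse. This alone would bound their number by $n+1$. The sharp bound follows from a stronger statement.

\begin{theorem}\label{thm:gram}
Let $Q_1,\ldots,Q_m$, $m\ge2$, be local minima of the second eigencurve of a biregular pencil, ordered so that $h_1<\cdots<h_m$, and let $W_1=W(\lambda_1,h_1)$. Then the matrix $G=\big[x_i^TW_1x_j\big]_{i,j=2}^m$ is positive definite.
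\end{theorem}

\begin{proof}
We use induction on $m$. For $m=2$, \eqref{eq:diag} gives $G=h_2-h_1>0$. Let $m\ge3$. The claim is not affected if we change the signs of some $x_i$, or if we replace $(\lambda,B)$ by $(-\lambda,-B)$. By Lemma~\ref{lem:position}b) we may thus assume that $\lambda_1<\lambda_j$, and hence $s_{1j}>0$, for all $j\ge2$.

Choose $\lambda_*>\lambda_m$ so close to $\lambda_m$ that $h_*:=\mu_2(\lambda_*)>h_m$ and no $\lambda_j$ lies in $(\lambda_m,\lambda_*]$. Put $W_*=W(\lambda_*,h_*)$ and let $\sigma_j$ be the sign of $\lambda_*-\lambda_j$. Note that $\sigma_1=\sigma_m=1$.

\emph{Step 1: the vectors are pairwise obtuse.} We claim that
\begin{equation}\label{eq:signs}
\sigma_i\sigma_j\big(\ell_{ij}(\lambda_*)-h_*\big)>0\qquad\text{for }i<j.
\end{equation}
If $\sigma_i\ne\sigma_j$, then $\lambda_*$ lies between $\lambda_i$ and $\lambda_j$, so $\ell_{ij}(\lambda_*)<h_j<h_*$. If $\sigma_i=\sigma_j$, then $\lambda_j$ lies between $\lambda_i$ and $\lambda_*$. For $j=m$ this follows from the choice of $\lambda_*$. For $j<m$ the other order would put $\lambda_i$ between $\lambda_j$ and $\lambda_m$, which Lemma~\ref{lem:position}b) excludes. Lemma~\ref{lem:position}c) now gives \eqref{eq:signs}.

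By \eqref{eq:diag}, $W_*$ is negative on every $x_j$. Let $\mathcal K$ be the cone of Lemma~\ref{lem:classical}a) for $H=W_*$, and fix the signs of the eigenvectors so that $\sigma_jx_j\in\mathcal K$. Then $\sigma_i\sigma_jx_i^TW_*x_j<0$. By Lemma~\ref{lem:chord} and \eqref{eq:signs},
\begin{equation}\label{eq:obtuse}
x_i^Tx_j<0\qquad\text{for }i\ne j.
\end{equation}

\emph{Step 2: the off-diagonal entries of $G$ are negative.} Let $2\le i<j$. Since $G_{ij}=(\ell_{ij}(\lambda_1)-h_1)\,x_i^Tx_j$, we have to show that $\ell_{ij}(\lambda_1)>h_1$. If $\lambda_j<\lambda_i$, then $\ell_{ij}$ is decreasing and $\ell_{ij}(\lambda_1)>h_j>h_1$. If $\lambda_i<\lambda_j$, then Lemma~\ref{lem:position}c) gives $\ell_{1i}(\lambda_j)>h_j=\ell_{ij}(\lambda_j)$. The two lines cross at $\lambda_i$, so $h_1=\ell_{1i}(\lambda_1)<\ell_{ij}(\lambda_1)$.

\emph{Step 3: a Schur complement.} By the induction hypothesis, the block of $G$ with indices $2,\ldots,m-1$ is positive definite. By Step 2 and Lemma~\ref{lem:classical}c) its inverse is nonnegative. Hence there is a vector
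\[
y=\sum_{j=2}^mc_jx_j,\qquad c_j\ge0,\quad c_m=1,
\]
such that $y^TW_1x_j=0$ for $2\le j<m$. The Schur complement of the block is $\delta=y^TW_1y=y^TW_1x_m$, and it remains to prove that $\delta>0$. Assume that $\delta\le0$.

By Lemma~\ref{lem:chord} and \eqref{eq:obtuse},
\[
\beta:=x_1^TBy=\sum_{j=2}^mc_js_{1j}\,x_1^Tx_j<0.
\]
The vectors $z_t=y+tx_1$ are nonzero, because $x_1^TBz_t=\beta$, and they satisfy $z_t^TBz_t=y^TBy+2t\beta$. Let $t_0$ be the smallest $t\ge0$ with $z_t^TBz_t\le0$. Since $W_1x_1=0$, for all $t\ge t_0$ we have
\[
z_t^TW_*z_t=\delta+(\lambda_*-\lambda_1)\,z_t^TBz_t-(h_*-h_1)\|z_t\|_2^2<0.
\]
As $x_1\in\mathcal K$, we have $z_t\in\mathcal K$ for large $t$. By continuity, $z:=z_{t_0}$ also lies in $\mathcal K$.

\emph{Step 4: the contradiction.} For $j\ge2$ put $b_j=z^TBx_j$ and $g_j=z^Tx_j$. By \eqref{eq:shift},
\[
y^TW_1x_j=z^TW_1x_j=(\lambda_j-\lambda_1)(s_{1j}g_j-b_j).
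\]
Thus $b_j=s_{1j}g_j$ for $j<m$, and $b_m\ge s_{1m}g_m$. Both $z$ and $\sigma_jx_j$ lie in $\mathcal K$, and $\sigma_j(\lambda_*-\lambda_j)>0$. Using \eqref{eq:shift} again, we obtain
\begin{equation}\label{eq:last}
0>\sigma_jz^TW_*x_j=\sigma_j\big[(\lambda_*-\lambda_j)b_j-(h_*-h_j)g_j\big]
\ge\sigma_j\big(\ell_{1j}(\lambda_*)-h_*\big)g_j.
\end{equation}
By \eqref{eq:signs} with $i=1$, this gives $g_j<0$ for all $j\ge2$. Hence $b_j=s_{1j}g_j<0$ for $j<m$. For $j=m$, the first inequality in \eqref{eq:last} reads $(\lambda_*-\lambda_m)b_m<(h_*-h_m)g_m$, so $b_m<0$ as well. Summing with the weights $c_j$ yields
\[
z^Ty<0\qquad\text{and}\qquad z^TBy<0.
\]
If $t_0=0$, then $z=y$ and the first inequality is impossible. If $t_0>0$, then $0=z^TBz=z^TBy+t_0\beta<0$, which is also impossible. Therefore $\delta>0$.
\end{proof}

\begin{theorem}\label{thm:second}
The second eigencurve of a biregular $n\times n$ pencil \eqref{eq:pencil} has at most $n-1$ local minima, at most $2n-1$ local extrema, and at most $2n-1$ ZGV points.
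\end{theorem}

\begin{proof}
Suppose that there are $m\ge2$ local minima. By Theorem~\ref{thm:gram}, $W_1$ has at least $m-1$ positive eigenvalues. Its second smallest eigenvalue is zero, so $m-1\le n-2$. Since minima and maxima alternate, there are at most $2n-1$ local extrema. The last claim follows from Lemma~\ref{lem:shear}.
\end{proof}

\section{Eigencurves with many ZGV points}\label{sec:lower}

By Theorem~\ref{thm:HV} it is enough to construct the characteristic polynomial. We give its roots widely separated magnitudes and prescribe how their signs change with $\lambda$. This is an elementary form of Viro's patchworking \cite{Viro}; hyperbolic curves near such degenerations were studied by Speyer \cite{Speyer} and Le Texier \cite{LeTexier}. Our task is to arrange the sign changes so that as many as possible make one chosen eigencurve turn.

We say that $\alpha=(\alpha_0,\ldots,\alpha_n)\in\RR^{n+1}$ satisfies the \emph{Sturm condition} if $\alpha_0=1$ and $\alpha_{t-1}\alpha_{t+1}<0$ whenever $\alpha_t=0$ and $0<t<n$.

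\begin{lemma}\label{lem:roots}
Let $\alpha$ satisfy the Sturm condition. There exist $\varepsilon_0\in(0,1)$ and a neighbourhood $U$ of $\alpha$ such that
\[
q(\mu)=\sum_{t=0}^n\varepsilon^{t^2}\gamma_t\mu^{n-t}
\]
has $n$ distinct real roots for all $\gamma\in U$ and $0<\varepsilon<\varepsilon_0$. If no $\alpha_t$ is zero, then for each $t=1,\ldots,n$ one root lies in $(-\varepsilon^{2t-2},-\varepsilon^{2t})$ if $\alpha_{t-1}\alpha_t>0$, and in $(\varepsilon^{2t},\varepsilon^{2t-2})$ if $\alpha_{t-1}\alpha_t<0$.
\end{lemma}

\begin{proof}
At $\mu=\pm\varepsilon^{2t}$ the term with index $r$ has modulus $|\gamma_r|\,\varepsilon^{(r-t)^2}\varepsilon^{2tn-t^2}$. So if $\alpha_t\ne0$, and $U$ and $\varepsilon_0$ are small, then $q(\pm\varepsilon^{2t})$ has the sign of $(\pm1)^{n-t}\alpha_t$.

Let $t<t'$ be consecutive indices of nonzero entries of $\alpha$, and consider the intervals $(-\varepsilon^{2t},-\varepsilon^{2t'})$ and $(\varepsilon^{2t'},\varepsilon^{2t})$. If $t'=t+1$, then $q$ changes sign on the first interval when $\alpha_t\alpha_{t'}>0$, and on the second when $\alpha_t\alpha_{t'}<0$. Otherwise $t'=t+2$ and $\alpha_t\alpha_{t'}<0$, so $q$ changes sign on both. If $\alpha_n\ne0$, this gives $n$ roots in disjoint intervals. If $\alpha_n=0$, then $\alpha_{n-1}\ne0$. We get $n-1$ roots in this way, and one more in $(-\varepsilon^{2n-2},\varepsilon^{2n-2})$.
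\end{proof}

We record the signs of the roots in a \emph{word} $w\in\{0,1\}^n$, where a one stands for a negative root. For $t<n$, a \emph{$t$-move} exchanges $w_t$ and $w_{t+1}$, and it is allowed only if $w_t\ne w_{t+1}$. An \emph{$n$-move} changes $w_n$. In both cases a one steps between positions $t$ and $t+1$, if we regard position $n+1$ as the outside of the word. Let $\tau_k(w)$ be the position of the $k$-th one from the left, with $\tau_k(w)=n+1$ if $w$ has fewer than $k$ ones.

\begin{lemma}\label{lem:realize}
Let $d\in\{1,2\}$, and let $w^{(0)},\ldots,w^{(L)}$ be words such that each is obtained from the preceding one by a move. Suppose that for each $t=1,\ldots,n$ there are exactly $dt$ $t$-moves. Then there is a real symmetric $n\times n$ matrix polynomial $K(\lambda)$ of degree $d$ with the following properties.
\begin{enumerate}
\item[a)] For every $\lambda\in\RR$ the eigenvalues $\mu_1(\lambda)<\cdots<\mu_n(\lambda)$ of $K(\lambda)$ are simple.
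\item[b)] The leading coefficient of $K$ is nonsingular, and the number of its negative eigenvalues equals the number of ones in $w^{(L)}$.
\item[c)] If $\tau_k(w^{(r)})<\tau_k(w^{(r')})$, then $\mu_k(r+\frac12)<\mu_k(r'+\frac12)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_t$ be the set of all $r$ such that $w^{(r)}$ arises from $w^{(r-1)}$ by a $t$-move. Put
\[
a_0=1,\qquad a_t(\lambda)=\pm\prod_{r\in R_t}(\lambda-r),\qquad
p(\lambda,\mu)=\sum_{t=0}^n\varepsilon^{t^2}a_t(\lambda)\mu^{n-t},
\]
so that $\deg a_t=dt$. For noninteger $\lambda$, define the word $w(\lambda)$ by setting $w_t(\lambda)=1$ exactly when $a_{t-1}(\lambda)a_t(\lambda)>0$. We choose the signs of $a_1,\ldots,a_n$ in turn so that $w(\frac12)=w^{(0)}$. At $r\in R_t$ only $a_t$ changes sign, and so $w(r+\frac12)=w^{(r)}$ for all $r$. If $r\in R_t$ and $t<n$, then the rule $w_t\ne w_{t+1}$ says that $a_{t-1}(r)a_{t+1}(r)<0$.

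Let $\rho=(1+\lambda^2)^{d/2}$. The vector $(a_t(\lambda)/\rho^t)_{t=0}^n$ satisfies the Sturm condition for all $\lambda\in\RR$. It extends continuously to $\lambda=\pm\infty$, where none of its entries is zero. By compactness and Lemma~\ref{lem:roots}, if $\varepsilon$ is small enough, then $\rho^{-n}p(\lambda,\rho\mu)$ has $n$ distinct real roots $\mu$ for every $\lambda\in\RR$. Theorem~\ref{thm:HV} now provides $K$ with property a).

The characteristic polynomial of $\lim_{\lambda\to\infty}\lambda^{-d}K(\lambda)$ is obtained from $p$ by replacing each $a_t$ with its leading coefficient. The word of these coefficients is $w^{(L)}$, so b) follows from Lemma~\ref{lem:roots}.

Finally, we take $\varepsilon$ so small that Lemma~\ref{lem:roots} also applies to the finitely many vectors $(a_t(r+\frac12))_{t=0}^n$. Let $\tau=\tau_k(w^{(r)})$. Then $\mu_k(r+\frac12)$ lies in $(-\varepsilon^{2\tau-2},-\varepsilon^{2\tau})$ if $\tau\le n$, and it is positive if $\tau=n+1$. This proves c).
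\end{proof}

\begin{theorem}\label{thm:lower}
Let $2\le k\le n/2$. There exist real symmetric $n\times n$ matrices $A$ and $B$ such that $B$ is nonsingular, the eigenvalues of $A+\lambda B$ are simple for all $\lambda\in\RR$, and $\mu_k$ has at least
\[
(k-1)(2n-3k+2)+3
\]
local extrema. All of them are ZGV points.
\end{theorem}

\begin{proof}
Put $e_t=\min(t-k,k-1)$ for $k\le t\le n$. We start from the word
\[
w^{(0)}=1^{k-1}\,0^{k-1}\,1^{n-2k+1}\,0,
\]
where exponents denote repetition. Its $k$-th one is at position $2k-1$. We make the following moves.
\begin{enumerate}
\item[1)] Move the $n-2k$ ones at positions $2k,\ldots,n-1$ out of the word, starting with the rightmost.
\item[2)] Move the $k$-th one left, from position $2k-1$ to position $k$.
\item[3)] Move it right, to position $n+1$. After each step from $t$ to $t+1$, insert $e_t$ round trips from $t+1$ to $t$ and back.
\item[4)] Move each of the remaining $k-1$ ones $k-1$ places to the right, starting with the rightmost.
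\item[5)] Change $w_n$ from $0$ to $1$.
\end{enumerate}
The table lists the number of $t$-moves in each stage.
\[
\begin{array}{c|ccccc}
 & 1) & 2) & 3) & 4) & 5)\\ \hline
1\le t\le k-1 & 0 & 0 & 0 & t & 0\\
k\le t\le 2k-2 & 0 & 1 & 1+2(t-k) & 2k-2-t & 0\\
2k-1\le t\le n-1 & t-2k+1 & 0 & 2k-1 & 0 & 0\\
t=n & n-2k & 0 & 2k-1 & 0 & 1
\end{array}
\]
Each row sums to $t$, so Lemma~\ref{lem:realize} with $d=1$ gives a pencil $K(\lambda)=A+\lambda B$. The last word has $k$ ones. Hence $B$ has $n-k\ge k$ positive eigenvalues, and $\mu_k(\lambda)\to-\infty$ as $\lambda\to-\infty$.

We now follow the values of $\mu_k$ at $-\infty$ and at the points $r+\frac12$, using Lemma~\ref{lem:realize}c). Stages 1) and 4) leave $\tau_k$ unchanged, and we skip them. The values first rise from $-\infty$, and they fall in stage 2). In stage 3) they rise, except for one fall in each of the $E=\sum_{t=k}^ne_t$ round trips, and each of these falls is preceded and followed by a rise. They fall again in stage 5). So the direction changes $2E+3$ times, and $\mu_k$ has at least that many local extrema. Since
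\[
2E=k(k-1)+2(k-1)(n-2k+1)=(k-1)(2n-3k+2),
\]
we obtain the stated number. The eigenvalues are simple, so every local extremum is a ZGV point.
\end{proof}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[a)] $Z(n,2)=Z(n,n-1)=2n-1$ for all $n\ge4$.
\item[b)] If $n\ge6$ and $k=\lfloor(n+4)/3\rfloor$, then $Z(n,k)>n(n-1)/3$.
\item[c)] For each fixed $c\in(0,\frac12)$, we have $Z(n,k)=\Theta(n^2)$ as $n\to\infty$, uniformly for $cn\le k\le(1-c)n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $k=2$ the number in Theorem~\ref{thm:lower} is $2n-1$, so a) follows from Theorem~\ref{thm:second}.

In b) we have $2\le k\le n/2$. The product $(k-1)(2n-3k+2)$ equals $(n^2-n-2)/3$ if $n\equiv2\pmod3$, and it equals $n(n-1)/3$ otherwise.

In c) the upper bound is $n(n-1)$. For $2\le k\le n/2$, Theorem~\ref{thm:lower} gives $Z(n,k)>(k-1)n/2$. By symmetry, only $k=(n+1)/2$ remains. In this case we use $Z(n,k)\ge Z(n-1,k-1)$. To see this inequality, append to $A+\lambda B$ a $1\times1$ diagonal block $\lambda-R$, where $R$ is so large that the new line passes below all ZGV points.
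\end{proof}

\section{Examples and applications}\label{sec:appl}

\begin{example}
For $n=4$ and $k=2$, the proof of Theorem~\ref{thm:lower} uses the words
\[
1010,\ 1100,\ 1010,\ 1001,\ 1010,\ 1001,\ 1000,\ 1001,\ 1000,\ 0100,\ 0101,
\]
on which $\tau_2$ takes the values $3,2,3,4,3,4,5,4,5,5,4$. The characteristic polynomial is
\begin{align*}
p(\lambda,\mu)={}&\mu^4-\varepsilon(\lambda-9)\mu^3-\varepsilon^4(\lambda-1)(\lambda-2)\mu^2
+\varepsilon^9(\lambda-3)(\lambda-4)(\lambda-5)\mu\\
&+\varepsilon^{16}(\lambda-6)(\lambda-7)(\lambda-8)(\lambda-10).
\end{align*}
For small $\varepsilon>0$ the second eigencurve has three local minima and four local maxima. By Theorem~\ref{thm:second}, no biregular $4\times4$ pencil has more.
\end{example}

\begin{example}
Let $k=2$ and $n\ge4$. Start from the word $101^{n-2}$ instead, move its last one out at the beginning of stage 1), and omit stage 5). The number of $t$-moves is still $t$ for every $t$, and the final word has a single one. So $B$ is nonsingular with exactly one negative eigenvalue, and $\mu_2$ has at least $2n-2$ ZGV points. Thus the bound $2n$ in Theorem~\ref{thm:one} cannot be lowered by more than two.
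\end{example}

\subsection{Eigenvalue optimization}

The 2D-eigenvalue problem was introduced in \cite{SuLuBai} as an algebraic formulation of the optimization of $\mu_k(\lambda)$. Our results describe how many local minima a local method may have to distinguish. For a biregular pencil, the second smallest eigenvalue has at most $n-1$ of them, including the nonsmooth ones. For even $n\ge4$, the proof of Theorem~\ref{thm:lower} gives a pencil for which the middle eigenvalue $\mu_{n/2}$ has at least $E+1=n(n+2)/8$ local minima.

\subsection{Quadratic eigenvalue problems}

The term ZGV comes from waveguide problems of the form
\begin{equation}\label{eq:qep}
(\lambda^2L_2+\lambda L_1+L_0+\omega^2M)u=0
\end{equation}
with Hermitian $n\times n$ matrices, whose solutions $\omega(\lambda)$ are the dispersion curves \cite{Plestenjak}. Here even the lowest curve can have quadratically many ZGV points.

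\begin{corollary}
For every $n\ge2$ there is a problem \eqref{eq:qep} with real symmetric matrices, $M=I$, and a negative definite $L_2$, that has $n$ positive dispersion curves $\omega_1(\lambda)<\cdots<\omega_n(\lambda)$ on $\RR$, and for which $\omega_1'$ has at least $n^2-n+1$ real zeros.
\end{corollary}

\begin{proof}
Start from the word $0^n$. Let a one enter and move to position $1$. After its step from $t+1$ to $t$, insert $t-1$ round trips from $t$ to $t+1$ and back. Then move it straight out of the word. This uses exactly $2t$ $t$-moves, and $\tau_1$ changes direction $\sum_{t=1}^n2(t-1)+1=n^2-n+1$ times.

Lemma~\ref{lem:realize} with $d=2$ gives $K(\lambda)=K_0+\lambda K_1+\lambda^2K_2$ with simple eigenvalues and a positive definite $K_2$, such that $\mu_1$ has at least $n^2-n+1$ local extrema. We add a multiple of $I$ to $K_0$ so that $K(\lambda)$ is positive definite on $\RR$, and we set $L_j=-K_j$. Then $\omega_k=\sqrt{\mu_k}$.
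\end{proof}

We do not claim that these matrices arise from a physical waveguide. The corollary shows that symmetry and definiteness alone give no subquadratic bound.

\section{Conclusions}

For biregular Hermitian pencils of size $n\ge4$, the largest number of ZGV points on the second eigencurve is $2n-1$. Almost the same bound holds on every eigencurve when $B$ is nonsingular with one negative eigenvalue. Without a restriction on $B$, one eigencurve can carry more than a third of the $n(n-1)$ points that the total count allows.

The order of $Z(n,k)$ for $3\le k=o(n)$ remains open. Theorem~\ref{thm:lower} shows that it is at least $kn$, and we conjecture that this is the true order. Our upper bounds depend on the sign rule of Lemma~\ref{lem:classical}a), which fails for forms with two or more negative eigenvalues. A linear bound for $k=3$ would therefore already need a further idea.

\end{document}
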